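# Optimal and robust sensor placement in three-dimensional flows: a cube-root law for large sparse networks

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Sensor placement, Kalman-Bucy filter, Riccati equation, convection-diffusion, robust design.

**Abstract.** We solve asymptotically the sensor placement problem for the Kalman-Bucy filter of a three-dimensional convection-diffusion process. The flow $\mathbf v$ is stationary, bounded, incompressible and regular in the interior, and the forcing has exponential spatial covariance. The size $L$ of the domain tends to infinity, and the number $n$ of sensors lies between $L^{1+\delta}$ and $L^{3-\delta}$. We determine the largest possible reduction of the trace of the Riccati solution, including the sharp constant. The limiting density of optimal networks is proportional to $|\mathbf v|^{1/3}$. Neither the constant nor the density depends on the sensor kernel or on the level of measurement noise. We also solve the worst-case problem over compact families of flows with small metric entropy, such as balls of sufficiently smooth perturbations. Independent sampling from the optimal density attains the optimal value.

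## 1 Introduction

Temperature or contaminant fields in a moving fluid are usually estimated from a limited number of local measurements. The designer of such a network needs to know where the sensors belong, how much they can achieve, and how both answers change when the flow is uncertain.

Bensoussan [4] formulated this task as the minimization of the trace of the Kalman-Bucy error covariance, which solves an operator Riccati equation (see also [8]). Existence and approximation of minimizers were established by Burns and Rautenberg [6] and by Zhang and Morris [20]. Recent algorithms include stochastic gradient descent [19] and relaxation to measures [16]. For a different criterion, randomized observability of deterministic parabolic equations, optimal observation sets were characterized by Privat, Trélat and Zuazua [17].

Our starting point is the work of Hintermüller, Rautenberg, Mohammadi and Kanitsar [10]. They add to the trace a penalty for its worst first-order change under incompressible perturbations of the flow, and they prove that a minimizer exists. Their computations show that the flow affects the quality of a location and that walls are poor locations. To the best of our knowledge, no formula for the distribution of Kalman-optimal sensors in a general multidimensional flow is available, with or without robustness.

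We obtain such a formula in three dimensions, for homogeneous forcing with exponential covariance. The domain is dilated by a factor $L\to\infty$, which plays the role of the Péclet number, and $L^{1+\delta}\le n\le L^{3-\delta}$. Under Assumption 1 below, the best placement reduces the time-averaged trace by

$$
(1+o(1))\,\frac{(16\pi)^{1/4}\,\mathrm B(\frac34,\frac32)}{4\sqrt2\,\pi^2\,\alpha^{5/4}}\;L^{9/4}\left(\frac{n}{\log (L^3/n)}\right)^{1/4}\left(\int_\Omega|\mathbf v|^{1/3}\,\mathrm dx\right)^{3/4}.
$$

Here $\alpha$ is the diffusivity and $\mathrm B$ is the Beta function. Every sequence of optimal networks has limiting density proportional to $|\mathbf v|^{1/3}$. For an uncertain flow we treat the worst case itself, without linearization. The robust density is then determined by the element of least $L^{4/3}$-norm in an explicit convex set.

The mechanism is as follows. Seen from the fluid, a fixed sensor traces a line, and it learns about the surrounding field at a rate proportional to its speed. Fluctuations close to this line act as an additional measurement noise. This noise diverges logarithmically and eventually dominates the instrumental noise. The main difficulty is to prove that no clustering or alignment of sensors can cancel it to advantage. Lemma 5 does so with the sharp constant and with no separation hypothesis.

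Several ingredients have precedents. Limiting design densities for static Gaussian problems go back to Sacks and Ylvisaker [18]. For translation-invariant systems with distributed measurements, the Riccati equation reduces to scalar equations in Fourier space [1, 2]. Diffusive fluctuations limit the precision of concentration sensing in biophysics [3, 11]. The replacement of many small objects by a capacity density is due to Cioranescu and Murat [7]. We use wave packets as in the coherent-state proof of Weyl's law [13, Chapter 12].

In Section 2 we state the problem and the assumptions. Section 3 contains the semigroup estimates. In Section 4 we bound the performance of arbitrary networks and show that random networks attain the bound. The optimization problem is solved in Section 5, and Section 6 gives examples.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain, and let $\partial\Omega_D\subset\partial\Omega$ have positive surface measure. We write $H^1_D(\Omega)$ for the $H^1$-closure of the smooth functions that vanish near $\partial\Omega_D$. The nominal flow is $\mathbf v$, and $\mathscr W$ is the set of admissible flows $\mathbf w=\mathbf v+\mathbf h$.

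The process lives on $\Omega_L:=L\Omega$ and is convected by $\mathbf w(\cdot/L)$, which we again denote by $\mathbf w$. Let $A=-\alpha\Delta+\mathbf w\cdot\nabla$, with Dirichlet conditions on $L\,\partial\Omega_D$ and Neumann conditions elsewhere. For a network $X=(x_1,\dots,x_n)\in\overline{\Omega}_L^{\,n}$ we consider

$$
\mathrm du=-Au\,\mathrm dt+B\,\mathrm dW,\quad u(0)=0,\qquad \mathrm dz_i=(u,K_{x_i})\,\mathrm dt+\sqrt R\,\mathrm d\beta_i. \tag{1}
$$

Here $(f,g)=\int fg$, $K_x=K(\cdot-x)$ and $R>0$. The process $W$ is a cylindrical Wiener process on $L^2(\mathbb R^3)$, the $\beta_i$ are Brownian motions, and all of these are independent. Further,

$$
Bf=(Y*f)|_{\Omega_L},\qquad Y(x)=\frac{e^{-|x|}}{4\pi|x|}.
$$

Thus $\|B\|\le1$, and $Q=BB^*$ is the trace class operator with kernel $e^{-|x-y|}/8\pi$.

**Assumption 1.** *The data $\Omega,\alpha,R,K,\mathscr W$ and $\delta\in(0,1)$ do not depend on $L$, and the following hold.*

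*(a) The set $\mathscr W\subset L^\infty(\Omega)^3$ is compact, $\mathbf v\in\mathscr W$ and $\mathbf 0\notin\mathscr W$. There is $M>0$ such that every $\mathbf w\in\mathscr W$ is of class $C^3$ in $\Omega$ and satisfies*
$$
\int_\Omega(\mathbf w\cdot\nabla f)f\,\mathrm dx=0\quad\forall f\in H^1_D(\Omega),\qquad |\nabla^j\mathbf w(x)|\le M\operatorname{dist}(x,\partial\Omega)^{-j},\quad 0\le j\le3.
$$

*(b) $0\le K(x)\le Ce^{-|x|}$ and $\int_{\mathbb R^3}K=1$.*

*(c) $L^{1+\delta}\le n\le L^{3-\delta}$, and the time horizon satisfies $T\ge L$.*

*(d) For $0<r<1$, the set $\mathscr W$ is covered by $\exp(Cr^{-\delta/8})$ balls of radius $r$ in $L^\infty$.*

The identity in (a) expresses that the flow is divergence-free and tangent to the Neumann boundary, as in [10]. By interior regularity, the derivative bounds hold for bounded stationary Navier-Stokes flows and for bounded gradients of harmonic functions. Condition (b) includes normalized Gaussian kernels and local averages. Condition (d) is used only in Theorem 9. It holds for finite sets and for finite-dimensional Lipschitz families. By [12], it also holds when $\mathbf h$ ranges over restrictions of a bounded subset of $C^j(\mathbb R^3)^3$ with $j\ge24/\delta$.

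As in [10], the filter uses the actual flow, while the network has to be chosen beforehand. The error covariance is the mild solution of

$$
\dot\Sigma=-A\Sigma-\Sigma A^*+Q-R^{-1}\sum_{i=1}^n\Sigma K_{x_i}\otimes\Sigma K_{x_i},\qquad\Sigma(0)=0.
$$

It satisfies $\operatorname{Tr}\Sigma(t)=\mathbb E\|u(t)-\hat u(t)\|^2$, where a hat denotes conditional expectation given the outputs up to time $t$ (see [4, 8]). Put $J(X,\mathbf w):=T^{-1}\int_0^T\operatorname{Tr}\Sigma(t)\,\mathrm dt$.

**Problem $(\mathbb P_\lambda)$.** *Given $\lambda\in[0,1]$, minimize over $X\in\overline\Omega_L^{\,n}$*
$$
\mathcal J_\lambda(X):=\lambda J(X,\mathbf v)+(1-\lambda)\sup_{\mathbf w\in\mathscr W}J(X,\mathbf w).
$$

The leading part of $J$ depends on neither $X$ nor $\mathbf w$. It is of order $L^3$ and equals
$$
J^0:=\frac{|\Omega|L^3}{T}\int_0^T\!\!\int_0^t\|e^{\alpha\sigma\Delta}Y\|^2_{L^2(\mathbb R^3)}\,\mathrm d\sigma\,\mathrm dt .
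$$
The design problem is decided by the next term. We set

$$
\nu:=\frac n{L^3},\qquad \ell:=\Big(\frac{\log(1/\nu)}{16\pi\nu}\Big)^{1/4},\qquad c_*:=\frac{\mathrm B(\frac34,\frac32)}{4\sqrt2\,\pi^2},\qquad 
\mathcal G_L(X,\mathbf w):=\frac{J^0-J(X,\mathbf w)}{c_*\alpha^{-5/4}L^3/\ell}. \tag{2}
$$

We call $\mathcal G_L$ the normalized gain. It will be described in terms of the empirical measure $\mathcal P_X:=n^{-1}\sum_i\delta_{x_i/L}$ on $\overline\Omega$ and the functional
$$
I(\rho,\mathbf w):=\int_\Omega(\rho|\mathbf w|)^{1/4}\,\mathrm dx .
$$

### 2.1 Scales and conventions

The substitution $\tilde t=\alpha t$, $\tilde u=\alpha^{1/2}u$ turns $(\alpha,\mathbf w,R)$ into $(1,\mathbf w/\alpha,\alpha^2R)$ and multiplies $J$ and $J^0$ by $\alpha$. This accounts for the factor $\alpha^{-5/4}$. In the proofs we therefore take $\alpha=1$ and $T\ge cL$. We use the scales

$$
m=\log\ell,\qquad b=\ell m,\qquad\tau=\ell^2m^8,\qquad\kappa=m^3/\ell,\qquad D=L^{1-\delta/4}.
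$$

By Assumption 1(c),

$$
\frac{4\pi\nu}m=(1+o(1))\ell^{-4},\qquad L^{\delta/2}\lesssim\ell^2\lesssim m^{1/2}L^{1-\delta/2},\qquad \frac\tau D=O(\ell^{-c}). \tag{3}
$$

The positive constants $C,c$, and those implicit in $\lesssim$, may depend on the data and on auxiliary objects that are fixed before $L\to\infty$. Constants $C_0$ depend on the data only. All error terms are uniform in $X$, $\mathbf w$ and $t$. Powers of $m$ are absorbed in $O(\ell^{-c})$.

The symbol $\|\cdot\|$ denotes the $L^2$-norm. Functions are restricted to $\Omega_L$ or extended by zero as needed. Let $\Omega_L^\circ:=\{y\in\Omega_L:\operatorname{dist}(y,\partial\Omega_L)\ge D\}$. Within distance $D/2$ of this set we have $|\nabla^j\mathbf w|\lesssim D^{-j}$.

For $k\in\mathbb R^3$ and $g>0$ we write $k^2=|k|^2$ and

$$
\mu=\sqrt{k^4+g},\qquad\psi(k,g)=\frac1{2k^2}-\frac1{\mu+k^2},\qquad\text{so that}\quad\partial_g\psi=\frac1{2\mu(\mu+k^2)^2}.
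$$

This is the variance reduction in the scalar Riccati equation $1-2k^2\Sigma-g\Sigma^2=0$. It is concave in $g$ and vanishes at $g=0$. Scaling and the substitution $k^2=\sinh s$ give

$$
\int_{\mathbb R^3}\psi(k,g)\frac{\mathrm dk}{(2\pi)^3}=\frac{g^{1/4}}{2\pi^2}\int_0^\infty e^{-2s}\sqrt{\sinh s}\,\mathrm ds=c_*g^{1/4}. \tag{4}
$$

## 3 Semigroup Setting

### 3.1 Estimates that are uniform in the flow

Let $S(\sigma)=e^{-\sigma A}$. Its adjoint is the semigroup of the flow $-\mathbf w$. Testing with truncations shows that both semigroups preserve positivity and are contractions on every $L^p$.

The inequality $\|f\|_{L^6}\le C\|\nabla f\|$ holds on $H^1_D(\Omega_L)$ with a constant independent of $L$. Nash's argument [15] and the energy identity therefore give, for both $S$ and $S^*$,

$$
\|S(\sigma)f\|\le \min\{\|f\|,C\sigma^{-3/4}\|f\|_{L^1}\},\qquad\int_0^\infty\|\nabla S(\sigma)f\|^2\mathrm d\sigma\le\tfrac12\|f\|^2. \tag{5}
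$$

In particular, the squared Hilbert-Schmidt norm of $S(\sigma)$ is at most $CL^3\sigma^{-3/2}$. Define the recent part of the state by
$$
u_\tau(t):=\int_{(t-\tau)_+}^tS(t-s)B\,\mathrm dW(s).
$$
Integrating these bounds in $\sigma$, we obtain

$$
\mathbb E\|u(t)-u_\tau(t)\|^2\lesssim L^3\tau^{-1/2},\qquad\mathbb E|(u_\tau(t),f)|^2\le\mathbb E|(u(t),f)|^2\lesssim\|f\|_{L^1}^{4/3}\|f\|^{2/3}. \tag{6}
$$

### 3.2 Comparison with the heat semigroup

Fix a real function $\theta\in C_c^\infty(B_1)$ with $\|\theta\|=1$. Define the wave packets

$$
\varphi_{y,k}(x):=\theta_b(x-y)e^{\mathrm ik\cdot(x-y)},\qquad\theta_b:=b^{-3/2}\theta(\cdot/b).
$$

Let $\gamma=\gamma_y$ be the backward trajectory, given by $\gamma'=-\mathbf w(\gamma)$ and $\gamma(0)=y$.

**Lemma 1.** *Let $y\in\Omega_L$ and $d=\operatorname{dist}(y,\partial\Omega_L)\ge1$. For $0\le\sigma\le d/(4M)$ put*
$$
e_\sigma:=S^*(\sigma)[f(\cdot-y)]-(e^{\sigma\Delta}f)(\cdot-\gamma(\sigma)).
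$$
*If $f=K$ or $f=Y$, then $\|e_\sigma\|\lesssim(1+\sigma)^{1/4}/d$. If $f=\varphi_{0,k}$ with $|k|\le\kappa$, $d\ge D/2$ and $\sigma\le\tau$, then $\|e_\sigma\|=O(\ell^{-c})$. The same holds for $S$ and the forward trajectory.*

*Proof.* Let $F_\sigma=e^{\sigma\Delta}f$, and let $\chi\in C_c^\infty(B_{1/4})$ equal one on $B_{1/8}$. Apply $\partial_\sigma+A^*$ to the translate of $\chi(\cdot/d)F_\sigma$ by $\gamma(\sigma)$. On its support $|\nabla\mathbf w|\lesssim1/d$. Hence, in the moving frame, the result is bounded by $Cd^{-1}(|F_\sigma|+|x||\nabla F_\sigma|)$. Duhamel's formula yields

$$
\|e_\sigma\|\lesssim\frac1d\Big(\||x|f\|+\||x|F_\sigma\|+\int_0^\sigma\big(\|F_s\|+\||x|\nabla F_s\|\big)\mathrm ds\Big).
$$

For $K$ and $Y$, Young's inequality bounds the first two terms by $C$ and the integrand by $C\min\{s^{-1/2},s^{-3/4}\}$. For a packet, the integrand is at most $C(b+\sqrt\tau)\kappa\lesssim m^7$. The whole expression is then $O(m^7\tau/D)$. □

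Without sensors, the flow does not affect the trace on the scale $L^3/\ell$.

**Proposition 2.** *For all $t\ge0$,*
$$
\Big|\mathbb E\|u(t)\|^2-|\Omega|L^3\int_0^t\|e^{\sigma\Delta}Y\|^2\mathrm d\sigma\Big|\lesssim L^{5/2}=o(L^3/\ell).
$$

*Proof.* We have $\mathbb E\|u(t)\|^2=\int_{\mathbb R^3}\int_0^t\|S(\sigma)Y(\cdot-y)\|^2\mathrm d\sigma\,\mathrm dy$. By (5) and the decay of $Y$, the points outside $\Omega_L$ or within distance one of the boundary contribute $O(L^2)$.

Consider a point at depth $d\ge1$. By Lemma 1, the integrand differs from $\|e^{\sigma\Delta}Y\|^2$ by at most $C(1+\sigma)^{-1/2}/d$ for $\sigma\le d/(4M)$. For larger $\sigma$, both quantities are $O(\sigma^{-3/2})$. The time integral of the difference is thus $O(d^{-1/2})$. Since $\Omega$ is Lipschitz, integration in $y$ gives $O(L^{5/2})$. □

The next lemma identifies the logarithmic noise produced in the wake of a sensor.

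**Lemma 3.** *Fix $\varepsilon>0$. If $y\in\Omega^\circ_L$ and $|\mathbf w(y)|\ge\varepsilon$, then $G_y:=\int_0^\tau S^*(\sigma)K_y\,\mathrm d\sigma$ satisfies*
$$
\|G_y\|^2\le(1+o(1))\frac m{4\pi|\mathbf w(y)|}.
$$

*Proof.* We first localize the error $e_\sigma$ of Lemma 1 by the weighted energy method of Davies [9]. Put $r=m^2\sqrt\tau$ and $\Phi=\min\{|x-\gamma(\sigma)|,r\}/\sqrt\tau$. The function $f=e^\Phi S^*(\sigma)K_y$ satisfies

$$
\frac12\frac{\mathrm d}{\mathrm d\sigma}\|f\|^2\le\int\big((\mathbf w(\gamma)-\mathbf w)\cdot\nabla\Phi+|\nabla\Phi|^2\big)f^2\,\mathrm dx\lesssim\frac1\tau\|f\|^2 .
$$

Thus $S^*(\sigma)K_y$ has norm $O(e^{-m^2})$ outside $B_r(\gamma(\sigma))$ for $\sigma\le\tau$. The same is true of the translated free evolution, and hence of $e_\sigma$. Two such balls are disjoint when $|\sigma-\sigma'|>Cr$. Therefore

$$
\Big\|\int_0^\tau e_\sigma\,\mathrm d\sigma\Big\|^2\lesssim r\int_0^\tau\|e_\sigma\|^2\mathrm d\sigma+\tau^2e^{-2m^2}\lesssim\frac{m^2\tau^2}{D^2}+o(1)=o(1).
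$$

In the free evolution, the times $\sigma\le1$ contribute $O(1)$ to the norm. For the other times we use that convolution with $K$ is a contraction. We also have $|\gamma(\sigma)-\gamma(\sigma')|\ge w_0|\sigma-\sigma'|$ with $w_0=(1-o(1))|\mathbf w(y)|$. The squared norm of this part is at most

$$
\int_1^\tau\!\!\int_1^\tau\frac{e^{-w_0^2(\sigma-\sigma')^2/4(\sigma+\sigma')}}{(4\pi(\sigma+\sigma'))^{3/2}}\,\mathrm d\sigma\,\mathrm d\sigma'\le\frac12\int_2^{2\tau}\frac{\mathrm ds}{4\pi w_0s}=\frac{\log\tau}{8\pi w_0}.
$$

Since $\log\tau=(2+o(1))m$, the claim follows. □

## 4 Asymptotic Analysis

### 4.1 Reduction to wave packets

We recall a standard fact on Gaussian conditioning. Let a Hilbert-valued variable $\xi$ and signals $y_i(s)$ be jointly centered Gaussian. Suppose that the signals are observed in independent white noise of intensity $R$. Let $\Gamma$ be the integral operator with kernel $\Gamma_i(s)=\mathbb E[\xi\,y_i(s)]$. Then

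$$
\operatorname{Cov}\hat\xi=\Gamma(R+\operatorname{Cov}y)^{-1}\Gamma^*\le R^{-1}\Gamma\Gamma^*. \tag{7}
$$

For fixed $t\ge\tau$ we define the gain on a packet by $\Pi(y,k):=\mathbb E|(\hat u_\tau(t),\varphi_{y,k})|^2$.

**Lemma 4.** *For every network,*
$$
\mathcal G_L(X,\mathbf w)=\frac{(1+o(1))\,\ell}{c_*L^3T}\int_\tau^T\mathbb E\|\hat u_\tau(t)\|^2\mathrm dt+o(1), \tag{8}
$$
*and for $t\ge\tau$,*
$$
\mathbb E\|\hat u_\tau(t)\|^2\le(1+o(1))\int_{\Omega_L^\circ}\int_{1/b\le|k|\le\kappa}\Pi(y,k)\frac{\mathrm dk\,\mathrm dy}{(2\pi)^3}+o(L^3/\ell). \tag{9}
$$

*Proof.* Apply (7) to $\xi=u_\tau(t)$ and put $t_0=(t-\tau)_+$. The kernel vanishes for $s<t_0$. For $s\ge t_0$ it equals

$$
\Gamma_i(s)=\int_0^{s-t_0}S(t-s)f_i(\sigma)\,\mathrm d\sigma,\qquad f_i(\sigma)=S(\sigma)QS^*(\sigma)K_{x_i}.
$$

By (5), $\int_0^\tau\|f_i\|\,\mathrm d\sigma\lesssim\tau^{1/4}$. Minkowski's inequality and the second bound in (5) show that $\hat u_\tau(t)\in H^1_D(\Omega_L)$ and that, for all $t$,

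$$
\mathbb E\|\hat u_\tau(t)\|^2\lesssim n\tau^{3/2},\qquad\kappa^{-2}\,\mathbb E\|\nabla\hat u_\tau(t)\|^2\lesssim\kappa^{-2}n\tau^{1/2}\lesssim\frac{L^3}{\ell m}. \tag{10}
$$

Now $\operatorname{Tr}\Sigma=\mathbb E\|u\|^2-\mathbb E\|\hat u\|^2$, and $\mathbb E\|\hat u-\hat u_\tau\|^2=o(L^3/\ell)$ by (6). The times $t<\tau$ contribute $O(n\tau^{5/2}/T)=o(L^3/\ell)$ to the time average of $\mathbb E\|\hat u_\tau\|^2$. Together with Proposition 2, this proves (8).

For (9) we use the identities
$$
\|f\|^2=\int_{\mathbb R^3}\|\theta_b(\cdot-y)f\|^2\mathrm dy,\qquad\|\theta_b(\cdot-y)f\|^2=\int_{\mathbb R^3}|(f,\varphi_{y,k})|^2\frac{\mathrm dk}{(2\pi)^3}, \tag{11}
$$
with $f=\hat u_\tau(t)$. Three contributions must be discarded.

*Boundary layer.* The points $y\notin\Omega_L^\circ$ contribute at most the squared norm of $f$ on the boundary strip of width $2D$. Let $H$ be the semigroup with zero flow at time $\kappa^{-2}$. Then $\|f-Hf\|\le\kappa^{-1}\|\nabla f\|$, which is controlled by (10). The kernel of $H$ has $L^1$-norm at most one and $L^2$-norm $O(\kappa^{3/2})$. Hence (6) gives $\mathbb E|Hf(x)|^2\lesssim\kappa$. The integral of this bound over the strip is $O(L^2D\kappa)=o(L^3/\ell)$.

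*Low frequencies.* By (6), $\Pi\lesssim b^2$. The region $|k|<1/b$ therefore contributes $O(L^3/b)$.

*High frequencies.* The region $|k|>\kappa$ contributes at most $C\kappa^{-2}(\mathbb E\|\nabla f\|^2+b^{-2}\mathbb E\|f\|^2)$. The first term is controlled by (10). The second is absorbed on the left of (9), since $\kappa b=m^4$. □

### 4.2 A cut-off function with sharp energy

We work in the variables $\xi=(s,\zeta)\in\mathbb R\times\mathbb R^2$. Later $s$ will be time along a trajectory and $\zeta$ the transversal position. Define

$$
U(s,\zeta):=\frac12\lim_{N\to\infty}\Big(\int_{|s|}^Ne^{-|\zeta|^2/4r}\frac{\mathrm dr}r-\log N\Big).
$$

This function is smooth away from the origin, because for $\zeta\ne0$ the integrand vanishes to infinite order at $r=0$. It satisfies $U(r^2s,r\zeta)=U(s,\zeta)-\log r$. Hence $|\xi|_*:=e^{-U(\xi)}$ is comparable to $|s|^{1/2}+|\zeta|$. Since the integrand solves the planar heat equation,

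$$
-(\partial_s+\Delta_\zeta)U=\mathcal H:=\mathbf 1_{s>0}\,s^{-1}e^{-|\zeta|^2/4s}.
$$

In the coordinates $s=r^2$, $\zeta=r\zeta'$, we have $\mathcal H^2\mathrm d\xi=2e^{-|\zeta'|^2/2}\mathrm d\zeta'\,\mathrm dr/r$. Consequently,

$$
\int_{r_0\le|\xi|_*\le r_1}\mathcal H^2\,\mathrm d\xi=4\pi\log(r_1/r_0). \tag{12}
$$

**Lemma 5.** *Fix $\varepsilon\in(0,1/20)$ and let $L$ be large. Let $\xi_1,\dots,\xi_N$ be arbitrary points, with $1\le N\le n$. Put $r_i=|\cdot-\xi_i|_*$ and $r_{\min}=\min_ir_i$. There is a smooth function $\eta$ with values in $[0,1]$ such that:*

*(i) $\eta=0$ where $r_{\min}\le\ell^\varepsilon$, and $\eta=1$ where $r_{\min}\ge\ell^{1-\varepsilon}$;*

*(ii) $|\partial_s^j\nabla_\zeta^{j'}\eta|\lesssim r_{\min}^{-2j-j'}$ for $1\le j+j'\le4$;*

*(iii) $|(\partial_s+\Delta_\zeta)\eta|^2\le\sum_ie_i$, where $e_i\ge0$ is supported in $\{r_i\le\ell^{1-\varepsilon}\}$ and $\int e_i\,\mathrm d\xi\le(4\pi+C_0\varepsilon)/m$.*

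*Proof.* By (3) we can fix $p\ge1$, independent of $L$, such that $n^{1/p}\le\ell^\varepsilon$. Write $U_i$ and $\mathcal H_i$ for the translates of $U$ and $\mathcal H$ by $\xi_i$, and put

$$
\bar U:=\frac1p\log\sum_ie^{pU_i},\qquad q_i:=\frac{r_i^{-p}}{\sum_jr_j^{-p}},\qquad\eta:=\chi(-\bar U/m).
$$

Here $\chi$ is smooth, $\chi=0$ on $(-\infty,\varepsilon]$, $\chi=1$ on $[1-2\varepsilon,\infty)$, and $0\le\chi'\le1+4\varepsilon$. Since $e^{-\bar U}\le r_{\min}\le\ell^\varepsilon e^{-\bar U}$, property (i) holds. The derivatives of $\bar U$ are polynomials in $q$-averages of products of derivatives of the $U_i$. This gives (ii).

Direct differentiation shows that
$$
(\partial_s+\Delta_\zeta)\bar U=-\sum_iq_i\mathcal H_i+p\mathcal V,\qquad\mathcal V:=\frac12\sum_{i,j}q_iq_j|\nabla_\zeta U_i-\nabla_\zeta U_j|^2.
$$
By Jensen's inequality,

$$
m^2|(\partial_s+\Delta_\zeta)\eta|^2\le(1+C_0\varepsilon)\sum_iq_i\mathcal H_i^2+C\mathcal V^2+Cm^{-2}r_{\min}^{-4}. \tag{13}
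$$

We claim that $\mathcal V^2$ costs only $O(1)$ per point. Let $r_{ij}=|\xi_i-\xi_j|_*$, and introduce the nondecreasing function
$$
Z_i(r):=\sum_j\min\{1,(r/r_{ij})^p\}\ge1 .
$$
We always have $r_j\lesssim\max\{r_i,r_{ij}\}$, and therefore $q_i\lesssim1/Z_i(r_i)$. If $r_j\ge r_i$, then also $r_j\gtrsim\max\{r_i,r_{ij}\}$. In that case,

$$
q_j\lesssim\frac{\min\{1,(r_i/r_{ij})^p\}}{Z_i(r_i)},\qquad|\nabla_\zeta U_i-\nabla_\zeta U_j|\lesssim\frac{\min\{1,r_{ij}/r_i\}}{r_i}.
$$

The second bound follows from homogeneity and the mean value theorem. Apply Jensen's inequality to $\mathcal V^2$ and order each pair so that $r_j\ge r_i$. We obtain

$$
\mathcal V^2\lesssim\sum_iq_i\,r_i^{-4}\,\frac{N_i(r_i)}{Z_i(r_i)},\qquad N_i(r):=\sum_{j:\,r_{ij}>0}\min\Big\{\Big(\frac r{r_{ij}}\Big)^p,\frac{r_{ij}}r\Big\}\le Z_i(r). \tag{14}
$$

The terms of $N_i(r)$ with $r_{ij}>r$ add up to $rZ_i'(r)/p$. Moreover, $Z_i(r_{ij})$ is at least the rank of $r_{ij}$ among the distances from $\xi_i$. Hence

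$$
\int_0^\infty\frac{N_i(r)}{Z_i(r)^2}\frac{\mathrm dr}r\le\frac1p\int_0^\infty\frac{Z_i'}{Z_i^2}\,\mathrm dr+\sum_{j:\,r_{ij}>0}\frac1{Z_i(r_{ij})^2}\le1+\frac{\pi^2}6. \tag{15}
$$

The left side of (13) vanishes unless $\ell^\varepsilon\le r_{\min}\le\ell^{1-\varepsilon}$. In (13) and (14), the indices with $r_i>\ell^{1-\varepsilon}$ contribute at most $C\ell^{-4(1-\varepsilon)}$ in total, since $\sum q_i=1$. We assign this amount and the last term of (13) to a nearest point. Thus we may take

$$
e_i=\frac{\mathbf 1_{\{\ell^\varepsilon\le r_i\le\ell^{1-\varepsilon}\}}}{m^2}\Big[(1+C_0\varepsilon)\mathcal H_i^2+\frac{C\,N_i(r_i)}{r_i^4Z_i(r_i)^2}+\frac C{\ell^{4(1-\varepsilon)}}+\frac C{m^2r_i^4}\Big].
$$

The set $\{r_i\le r\}$ has volume proportional to $r^4$. By (12) and (15), $\int e_i\le(1+C_0\varepsilon)4\pi/m+C/m^2$. This proves (iii). □

### 4.3 Arbitrary networks

We bound the filtering error from below by constructing paths that the sensors cannot see. Let $\omega(s)$, $t-\tau\le s\le t$, be a continuously differentiable path of $C^4$ functions supported in a compact subset of $\Omega_L$, with $\omega(t-\tau)=0$. Then

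$$
\mathbb E|(u_\tau(t)-\hat u_\tau(t),\varphi)|^2\ge2\operatorname{Re}(\omega(t),\bar\varphi)-\int_{t-\tau}^t\Big(\|(1-\Delta)(\partial_s+A)\omega\|^2+\frac1R\sum_i|(\omega,K_{x_i})|^2\Big)\mathrm ds. \tag{16}
$$

To see this for real $\omega$ and $\varphi$, put
$$
Z=\int_{t-\tau}^t\big((1-\Delta)(\partial_s+A)\omega,\mathrm dW\big)-R^{-1/2}\sum_i\int_{t-\tau}^t(\omega,K_{x_i})\,\mathrm d\beta_i .
$$
Since $Y$ is the fundamental solution of $1-\Delta$, we have $\mathbb E[Zu(s)]=\omega(s)$ and $\mathbb E[Zu_\tau(t)]=\omega(t)$. Hence $Z$ is uncorrelated with all outputs. Now (16) follows from $a^2\ge2aZ-Z^2$, with $a$ the estimation error. In the complex case we add the inequalities for the real and imaginary parts.

Fix $\varepsilon\in(0,1/20)$ and a positive function $g_0\in C(\overline\Omega)$. Put

$$
\sigma_0=\ell^{2-\varepsilon},\qquad\Theta(x)=\sup_{|x'-x|\le\varepsilon}(\theta^2+\varepsilon\mathbf 1_{B_1})(x'),\qquad\Theta_b=b^{-3}\Theta(\cdot/b).
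$$

Then $\int\Theta_b\le1+C_0\varepsilon$. Let $\mathcal N$ be the set of $y\in\Omega_L^\circ$ such that some sensor lies within distance $2b$ of $\gamma_y([-\sigma_0,\sigma_0])$. Such a trajectory spends time at least $cb$ within distance $3b$ of that sensor. Since the flow preserves volume,

$$
|\mathcal N|\lesssim n\sigma_0b^2=O(\ell^{-c}L^3). \tag{17}
$$

**Lemma 6.** *Let $y\in\Omega_L^\circ$, $1/b\le|k|\le\kappa$ and $g=\ell^{-4}g_0(y/L)$. For large $L$,*
$$
\Pi(y,k)\le\psi(k,g)+\partial_g\psi(k,g)\,(\tilde g-g)+\frac C{b|k|^3}+\frac{2\,\mathbf 1_{\mathcal N}(y)}{k^2}, \tag{18}
$$
*where*
$$
\tilde g:=\frac{4\pi|\mathbf w(y)|+C_0\varepsilon}m\sum_{i=1}^n\int_{-\sigma_0}^{\tau+\sigma_0}2\mu e^{-2\mu\sigma}\,\Theta_b(x_i-\gamma_y(\sigma))\,\mathrm d\sigma .
$$

*Proof.* Write $\varphi_\sigma=\varphi_{\gamma(\sigma),k}$. By Lemma 1 and Plancherel's theorem,

$$
\mathbb E|(u_\tau(t),\varphi_0)|^2\le\int_0^\infty\|e^{\sigma\Delta}\varphi_0\|^2\mathrm d\sigma+O(\ell^{2-c})\le\frac1{2k^2}+\frac C{b|k|^3}. \tag{19}
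$$

We apply (16) to
$$
\omega(t-\sigma)=\frac{a(\sigma)\varphi_\sigma\,\eta}{\mu+k^2},\qquad a(\sigma)=(1-\sigma/\tau)e^{-\mu\sigma}.
$$
Here $\eta$ is a time-independent cut-off on the tube $\mathcal T=\bigcup_{0\le\sigma\le\tau}B_b(\gamma(\sigma))$.

*Step 1: the cut-off.* We use only the sensors within distance $2b$ of $\gamma([0,\tau])$. If there are none, we take $\eta=1$.

Suppose first that $|\mathbf w(y)|\ge m^{-2}$, and let $\mathbf e=-\mathbf w(y)/|\mathbf w(y)|$. For $|s|\le2\tau$ we have $\gamma'(s)=|\mathbf w(y)|\mathbf e+O(\tau/D)$. Hence $x=\gamma(s)+\zeta$, with $\zeta\perp\mathbf e$, defines coordinates with Jacobian $(1+o(1))|\mathbf w(y)|$. A point within $2b$ of $\gamma(\sigma)$, $0\le\sigma\le\tau$, has $|\zeta|\le3b$ and $|s-\sigma|\lesssim bm^2$.

Apply Lemma 5 to the coordinates $\xi_i=(s_i,\zeta_i)$ of the sensors, and put $E_i=\{r_i\le\ell^{1-\varepsilon}\}$. In these coordinates,
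$$
\mathbf w(\gamma(s))\cdot\nabla=-\partial_s,\qquad\Delta=\Delta_\zeta+\partial_{\mathbf e}^2,\qquad\partial_{\mathbf e}=\frac{\partial_s-\gamma'_\perp\cdot\nabla_\zeta}{\gamma'\cdot\mathbf e}.
$$
On the tube $|\mathbf w-\mathbf w(\gamma(s))|\lesssim b/D$. We also have $|\gamma'_\perp|\lesssim\tau/D$ and $|\gamma^{(j+1)}|\lesssim D^{-j}$ for $j\le3$. By (i) and (ii) of Lemma 5, it follows that

$$
|\nabla^j\eta|\lesssim r_{\min}^{-j}\quad(1\le j\le4),\qquad A\eta=-(\partial_s+\Delta_\zeta)\eta+O(\ell^{-c}r_{\min}^{-2}). \tag{20}
$$

Suppose next that $|\mathbf w(y)|<m^{-2}$. We mollify, at scale $m^2$, the indicator of the complement of $\bigcup_iB_{2m^2}(x_i)$, and we put $E_i=B_{3m^2}(x_i)$. Then $|\nabla^j\eta|\lesssim m^{-2j}$ and $|A\eta|\lesssim m^{-4}$ on $\mathcal T$.

In both cases $\eta=1$ outside $\bigcup E_i$, and $\omega$ vanishes within distance $m^2$ of every sensor. By the decay of $K$, the sensor term in (16) is smaller than any negative power of $\ell$.

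*Step 2: the energy.* Let $F=(-\partial_\sigma+A)(a\varphi_\sigma)$, that is,
$$
F=(k^2a-a')\varphi_\sigma+a\big[(\mathbf w-\mathbf w(\gamma(\sigma)))\cdot\nabla-(\Delta+k^2)\big]\varphi_\sigma .
$$
We have $|\nabla^jF|\lesssim\kappa^{2+j}b^{-3/2}e^{-\mu\sigma}$ for $j\le2$, and

$$
\|(1-\Delta)F\|\le(\mu+k^2+C|k|/b)\,e^{-\mu\sigma}. \tag{21}
$$

The product rule gives
$$
\mathcal F:=(1-\Delta)(-\partial_\sigma+A)(a\varphi_\sigma\eta)=\eta(1-\Delta)F+a\varphi_\sigma A\eta+\mathcal R,
$$
where $\mathcal R$ is supported in $B_b(\gamma(\sigma))$ and
$$
|\mathcal R|\lesssim b^{-3/2}e^{-\mu\sigma}\big(\kappa|\nabla\eta|+\kappa|\nabla^2\eta|+|\nabla^3\eta|+|\nabla^4\eta|\big).
$$

We deduce that

$$
|\mathcal F|^2\le|(1-\Delta)F|^2+e^{-2\mu\sigma}b^{-3}(\theta^2+\varepsilon\mathbf 1_{B_1})\Big(\frac{x-\gamma(\sigma)}b\Big)\sum_i\tilde e_i(x), \tag{22}
$$

where $\tilde e_i\ge0$ is supported in $E_i$ and $\int\tilde e_i\,\mathrm dx\le(4\pi|\mathbf w(y)|+C_0\varepsilon)/m$.

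Indeed, in the first case the bracket in the bound for $\mathcal R$ is $O(\ell^{-c}r_{\min}^{-2})$. By (20) and Lemma 5(iii) we may take
$$
\tilde e_i=(1+\varepsilon)e_i+C\mathbf 1_{E_i}\big(\kappa^4+\ell^{-c}r_i^{-4}\mathbf 1_{\{r_i\ge\ell^\varepsilon\}}\big).
$$
The last term has integral $O(\ell^{-c})$. In the second case we take $\tilde e_i=Cm^{-8}\mathbf 1_{E_i}$, whose integral is $O(m^{-2})$.

*Step 3: the weight.* Let $x\in E_i\cap B_b(\gamma(\sigma))$. Put $\sigma'=s_i-s$ in the first case and $\sigma'=0$ in the second. Then $\sigma'$ does not depend on $\sigma$, we have $|\sigma'|\le\sigma_0$, and

$$
\big|(x-\gamma(\sigma))-(x_i-\gamma(\sigma+\sigma'))\big|\lesssim\ell^{1-\varepsilon}+bm^2\tau/D=o(b). \tag{23}
$$

The spatial weight in (22) is therefore at most $\Theta_b(x_i-\gamma(\sigma+\sigma'))$. Also $\mu\sigma_0\to0$. We integrate (22) first in $\sigma$ and then in $x$. After enlarging $C_0$, we obtain from (21)

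$$
\int_0^\tau\|\mathcal F\|^2\mathrm d\sigma\le\frac{(\mu+k^2+C|k|/b)^2+\tilde g}{2\mu}.
$$

If $y\notin\mathcal N$, then (23) with $\sigma=0$ shows that $\eta=1$ on $B_b(y)$. Thus (16) bounds the error from below by

$$
\frac{2(1-\mathbf 1_{\mathcal N}(y))}{\mu+k^2}-\frac1{2\mu}-\tilde g\,\partial_g\psi-\frac C{b|k|^3}.
$$

Subtracting this from (19) and using $(\mu+k^2)^{-1}-(2\mu)^{-1}=g\,\partial_g\psi$ gives (18). □

**Theorem 7.** *Let Assumption 1(a)-(c) hold. Let $X_L$ be any sequence of networks such that $\mathcal P_{X_L}$ converges weakly to $\mathcal P$. Let $\rho$ be the density of the absolutely continuous part of $\mathcal P$. Then, for every $\mathbf w\in\mathscr W$,*
$$
\limsup_{L\to\infty}\mathcal G_L(X_L,\mathbf w)\le I(\rho,\mathbf w).
$$

*Proof.* Let $\bar w\in C(\overline\Omega)$ satisfy $\bar w\ge|\mathbf w|$ in $\Omega$. We insert (18) into (9). The last two terms of (18) contribute $O(L^3b^{-1}\log m+|\mathcal N|\kappa)$, which is $o(L^3/\ell)$ by (17). Since $\psi-g\partial_g\psi\ge0$, formula (4) bounds its contribution by $\frac34c_*L^3\ell^{-1}\int_\Omega g_0^{1/4}$.

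Consider the $i$-th term of $\tilde g$. It vanishes unless $|y-x_i|\lesssim\tau=o(L)$. We may therefore evaluate $\mu$, $\partial_g\psi$ and $4\pi\bar w+C_0\varepsilon$ at $x_i/L$, changing each by a factor $1+o(1)$ uniformly in $k$. The map $y\mapsto\gamma_y(\sigma)$ is injective and preserves volume, so
$$
\int_{\Omega_L^\circ}\Theta_b(x_i-\gamma_y(\sigma))\,\mathrm dy\le1+C_0\varepsilon .
$$
The integral in $\sigma$ is at most $1+o(1)$. By (4), the integral of $\partial_g\psi$ in $k$ is at most $\frac14c_*g^{-3/4}$. We sum over $i$, use (3) and (8), and let $L\to\infty$ and then $\varepsilon\to0$. This gives

$$
\limsup_{L\to\infty}\mathcal G_L(X_L,\mathbf w)\le\frac34\int_\Omega g_0^{1/4}\,\mathrm dx+\frac14\int_{\overline\Omega}g_0^{-3/4}\,\bar w\,\mathrm d\mathcal P.
$$

By approximation almost everywhere with respect to $\mathrm dx+\mathcal P$, the inequality extends to Borel functions $g_0$ with values in $[1/j,j]$. Take $g_0=j$ on a Lebesgue null set that carries the singular part of $\mathcal P$. Elsewhere, take the truncation of $\rho\bar w$ to $[1/j,j]$. As $j\to\infty$, the right side tends to $\int(\rho\bar w)^{1/4}$. Finally, let $\bar w$ decrease to $|\mathbf w|$ pointwise in $\Omega$. □

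### 4.4 Random networks

Let $\rho$ be a continuous probability density on $\Omega$. Draw $x_1/L,\dots,x_n/L$ independently from $\rho$, and write $\mathbb E_X$ for the corresponding expectation. Let $\check u_\tau(t)$ be the conditional expectation of $u_\tau(t)$ given only the output increments on $[t-\tau,t]$. Put

$$
\mathcal M(X,\mathbf w):=\frac1T\int_\tau^T\mathbb E\|\check u_\tau(t)\|^2\mathrm dt\le\frac1T\int_\tau^T\mathbb E\|\hat u_\tau(t)\|^2\mathrm dt .
$$

**Lemma 8.** *Uniformly in $\mathbf w\in\mathscr W$, we have $\mathbb E_X\mathcal M(X,\mathbf w)\ge c_*L^3\ell^{-1}\big(I(\rho,\mathbf w)-o(1)\big)$.*

*Proof.* We also write $\rho$ for $\rho(\cdot/L)$. Fix $\varepsilon>0$, and consider the pairs $(y,k)$ with

$$
\operatorname{dist}(y,\partial\Omega_L)\ge\varepsilon L,\qquad\rho(y)|\mathbf w(y)|\ge\varepsilon,\qquad\varepsilon\le\ell|k|\le1/\varepsilon. \tag{24}
$$

On the tube $\mathcal T$, the functions $\rho$ and $|\mathbf w|$ agree with their values at $y$ up to a factor $1+o(1)$. Put $g=\ell^{-4}\rho(y)|\mathbf w(y)|$ and $\varphi_\sigma=\varphi_{\gamma(\sigma),k}$. Since $\|Y*f-f\|\le\|\Delta f\|$, Lemma 1 gives
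$$
\mathbb E|(u_\tau(t),\varphi_0)|^2=\frac1{2k^2}+o(\ell^2). \tag{25}
$$

We estimate $(u_\tau(t),\varphi_0)$ by $\sum_i\int\Lambda(t-s,x_i)\,\mathrm dz_i(s)$, where

$$
\Lambda(\sigma,x)=\frac{a(\sigma)\varphi_\sigma(x)}{\nu\rho(x)},\qquad a(\sigma)=(\mu-k^2)e^{-\mu\sigma}\mathbf 1_{[0,\tau/2]}(\sigma).
$$

The error of this estimator has three independent parts.

*Measurement noise.* Its expected variance is $R\int\nu\rho\int|\Lambda|^2\,\mathrm d\sigma\,\mathrm dx\lesssim\nu^{-1}\ell^{-2}\lesssim\ell^2/m$.

*Forcing before time $t-\tau$.* By (5), its variance is at most $C\tau^{-1/2}\big(\sum_i\int|\Lambda(\sigma,x_i)|\mathrm d\sigma\big)^2$. The sum has mean $O(b^{3/2})$. A fixed point lies in the support of $\varphi_\sigma$ for a time $O(b)$, so the sum has variance $O(b\nu^{-1}\ell^{-2})=O(b^3)$. This part therefore contributes $O(b^3\tau^{-1/2})=O(\ell^2/m)$.

*Forcing after time $t-\tau$.* Its variance is at most $\int_0^\tau\|P(\sigma)\|^2\mathrm d\sigma$, where

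$$
P(\sigma)=S^*(\sigma)\varphi_0-\sum_iP_{x_i}(\sigma),\qquad P_x(\sigma)=\int_0^\sigma\Lambda(\sigma',x)S^*(\sigma-\sigma')K_x\,\mathrm d\sigma' .
$$

By independence, $\mathbb E_X\|P\|^2\le\|\mathbb E_XP\|^2+\int\nu\rho(x)\|P_x\|^2\mathrm dx$. The mean is
$$
\mathbb E_XP(\sigma)=S^*(\sigma)\varphi_0-\int_0^\sigma a(\sigma')S^*(\sigma-\sigma')(K*\varphi_{\sigma'})\,\mathrm d\sigma' .
$$
We have $\int a\le1$ and $\|K*\varphi_\sigma-\varphi_\sigma\|\lesssim\kappa$. By Lemma 1, up to $O(\ell^{-c})$ in $L^2$, the mean is a translate of the function obtained from $\varphi_0$ by the Fourier multiplier

$$
k'\mapsto e^{-k'^2\sigma}-(\mu-k^2)\int_0^\sigma e^{-\mu\sigma'}e^{-k'^2(\sigma-\sigma')}\mathrm d\sigma' .
$$

Its squared $L^2(\mathrm d\sigma)$-norm is continuous for $k'\neq0$ and is at most $2/k'^2$. At $k'=k$ the multiplier equals $e^{-\mu\sigma}$. The Fourier transform of $\varphi_0$ concentrates at $k$ on the scale $1/b=o(1/\ell)$. Hence
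$$
\int_0^\tau\|\mathbb E_XP\|^2\mathrm d\sigma\le\frac1{2\mu}+o(\ell^2).
$$

For the fluctuation, note that $S^*(\sigma)K_x\ge0$. Young's inequality in time, applied at each point of space, gives $\int_0^\tau\|P_x\|^2\mathrm d\sigma\le\|G_x\|^2\int|\Lambda(\sigma,x)|^2\mathrm d\sigma$. By Lemma 3 and (3),

$$
\int\nu\rho\int_0^\tau\|P_x\|^2\,\mathrm d\sigma\,\mathrm dx\le\frac{(1+o(1))\,m}{4\pi\nu\rho(y)|\mathbf w(y)|}\int a^2\,\mathrm d\sigma\le\frac{(\mu-k^2)^2}{2\mu g}+o(\ell^2).
$$

Since $g=(\mu-k^2)(\mu+k^2)$, the total expected error is at most $(\mu+k^2)^{-1}+o(\ell^2)$. The conditional expectation does at least as well. By (25),
$$
\mathbb E_X\mathbb E|(\check u_\tau(t),\varphi_{y,k})|^2\ge\psi(k,g)-o(\ell^2).
$$
We integrate over the region (24) and use (11). Letting $\varepsilon\to0$ and applying (4) proves the claim. The convergence is uniform in $\mathbf w$ because $|\mathbf w|\le M$. □

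A single random network achieves this value for all admissible flows at once.

**Theorem 9.** *Let Assumption 1 hold, and let $X$ be drawn as above from a continuous probability density $\rho$ on $\Omega$. For each $\varepsilon>0$, with probability tending to one,*
$$
\mathcal G_L(X,\mathbf w)\ge I(\rho,\mathbf w)-\varepsilon\qquad\text{for all }\mathbf w\in\mathscr W .
$$

*Proof.* We first bound the influence of one sensor. We have $\|\operatorname{Cov}u_\tau(t)\|\le\tau$ in operator norm, and $\mathbb E(u(s),K_x)^2\lesssim1$ by (6). Conditioning on the other sensors only decreases these covariances. Applying (7) conditionally, we see that adding a sensor increases $\mathbb E\|\check u_\tau(t)\|^2$ by an amount in $[0,C\tau^2]$. Moving one sensor therefore changes $\mathcal M$ by at most $C\tau^2$.

We use McDiarmid's inequality [14]. It states that a function of $n$ independent variables, which changes by at most $d$ when one variable changes, falls below its mean by more than $r$ with probability at most $\exp(-2r^2/(nd^2))$. Take $r=L^3/(\ell m)$. By (3), for each fixed flow and large $L$, the probability is at most

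$$
\exp\big(-cL^3\ell^{-6}m^{-35}\big)\le\exp(-L^\delta). \tag{26}
$$

Next let $|\mathbf w-\mathbf w'|_{L^\infty}\le L^{-7}$, and let $u,u'$ be driven by the same noise. By Assumption 1(a), the difference $e=u-u'$ satisfies
$$
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2+\|\nabla e\|^2=\int u'\,(\mathbf w-\mathbf w')\cdot\nabla e\,\mathrm dx .
$$
Poincaré's inequality and $\mathbb E\|u'\|^2\lesssim L^3$ give $\mathbb E\|e\|^2\lesssim L^{-9}$. The same bound holds for $u_\tau-u_\tau'$.

Let $\mathcal K$ be the linear map that produces $\check u_\tau(t)$ from the outputs for the flow $\mathbf w$. Then $R\,\mathcal K\mathcal K^*\le\operatorname{Cov}u_\tau(t)\le\tau$. If we apply $\mathcal K$ to the outputs for $\mathbf w'$, the estimate changes by $O(n\tau^2L^{-9})=O(L^{-4})$ in mean square. All variances involved are $O(L^3)$. Exchanging the roles of the two flows, we conclude that $|\mathcal M(X,\mathbf w)-\mathcal M(X,\mathbf w')|\lesssim1$.

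By Assumption 1(d), $\mathscr W$ has an $L^{-7}$-net with at most $\exp(CL^{7\delta/8})$ elements. A union bound in (26), together with Lemma 8 and (8), completes the proof. □

## 5 The Optimization Problem

For $\mathbf w\in\mathscr W$ put
$$
f_{\mathbf w}:=\lambda|\mathbf v|^{1/4}+(1-\lambda)|\mathbf w|^{1/4}.
$$
Let $\mathscr C_\lambda$ be the closed convex hull of these functions in $L^{4/3}(\Omega)$. By uniform convexity, it has a unique element $f_\lambda$ of least norm [5]. The functions $f_{\mathbf w}$ are uniformly bounded and locally equicontinuous, so $f_\lambda$ is continuous on $\Omega$. Since $\mathscr W$ is compact and does not contain $\mathbf 0$, the integrals $\int f_{\mathbf w}$ have a positive lower bound. Hence $f_\lambda\ne0$, and we may define

$$
\rho_\lambda:=\frac{f_\lambda^{4/3}}{\int_\Omega f_\lambda^{4/3}\,\mathrm dx}.
$$

**Theorem 10.** *Consider the system (1) under Assumption 1, and let $\lambda\in[0,1]$. As $L\to\infty$, the following hold.*

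*(i) The optimal value of $(\mathbb P_\lambda)$ is*
$$
\inf_X\mathcal J_\lambda(X)=J^0-\frac{c_*L^3}{\alpha^{5/4}\,\ell}\Big(\|f_\lambda\|_{L^{4/3}(\Omega)}+o(1)\Big).
$$

*(ii) If $\mathcal J_\lambda(X_L)=\inf\mathcal J_\lambda+o(L^3/\ell)$, then $\mathcal P_{X_L}$ converges weakly to $\rho_\lambda\,\mathrm dx$.*

*(iii) Networks drawn independently from $\rho_\lambda$ attain the expansion in (i) in probability.*

*For the nominal problem $\lambda=1$,*
$$
\|f_1\|_{L^{4/3}}=\Big(\int_\Omega|\mathbf v|^{1/3}\mathrm dx\Big)^{3/4},\qquad\rho_1=\frac{|\mathbf v|^{1/3}}{\int_\Omega|\mathbf v|^{1/3}\,\mathrm dx}.
$$

*Proof.* By (2), minimizing $\mathcal J_\lambda$ is equivalent to maximizing
$$
\mathcal G^\lambda_L(X):=\lambda\mathcal G_L(X,\mathbf v)+(1-\lambda)\inf_{\mathbf w\in\mathscr W}\mathcal G_L(X,\mathbf w).
$$

Take any sequence of networks. Pass to a subsequence along which $\mathcal P_{X_L}$ converges, and let $\rho$ be as in Theorem 7. That theorem and Hölder's inequality give

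$$
\limsup\mathcal G_L^\lambda(X_L)\le\inf_{\mathbf w\in\mathscr W}\int_\Omega\rho^{1/4}f_{\mathbf w}\le\int_\Omega\rho^{1/4}f_\lambda\le\Big(\int_\Omega\rho\Big)^{1/4}\|f_\lambda\|_{L^{4/3}}\le\|f_\lambda\|_{L^{4/3}}. \tag{27}
$$

The second inequality holds because $f_\lambda\in\mathscr C_\lambda$.

Conversely, the minimality of $f_\lambda$ implies $\int f_\lambda^{1/3}(f_{\mathbf w}-f_\lambda)\ge0$. Equivalently,
$$
\int_\Omega\rho_\lambda^{1/4}f_{\mathbf w}\ge\|f_\lambda\|_{L^{4/3}}\qquad\text{for every }\mathbf w\in\mathscr W .
$$
Theorem 9 with $\rho=\rho_\lambda$ now gives $\mathcal G_L^\lambda(X)\ge\|f_\lambda\|_{L^{4/3}}-\varepsilon$ with probability tending to one. This proves (i) and (iii).

For a sequence as in (ii), equality holds throughout (27). Hence $\int\rho=1$, and the equality case of Hölder's inequality forces $\rho=\rho_\lambda$. Every subsequential limit is therefore $\rho_\lambda\,\mathrm dx$. □

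## 6 Examples

All examples are understood under Assumption 1.

### 6.1 Sensors on walls

Suppose that the rescaled locations $x_i/L$ are confined to $\partial\Omega$, or to any other fixed closed set of volume zero. Every limit of $\mathcal P_X$ is then singular, and Theorem 7 gives $\mathcal G_L\to0$. In the present regime, wall-mounted networks recover a vanishing fraction of the optimal gain. This agrees qualitatively with the computations in [10], although those use a different forcing.

### 6.2 A grid aligned with the flow

The correct limiting density is necessary for optimality, but it is not sufficient. Let $\Omega=(0,1)^3$ and $\mathbf v=(1,0,0)$, with Dirichlet conditions on the inflow and outflow faces. The optimal density is uniform.

Let $X$ be the axis-parallel cubic grid of spacing $\nu^{-1/3}$. The points within distance $2b$ of a streamwise grid line have relative volume $O(b^2\nu^{2/3})=O(\ell^{-c})$. By (19), their contribution to (9) is negligible. At all other points $\tilde g=0$ in Lemma 6. Taking $g_0$ to be an arbitrarily small constant, we obtain $\mathcal G_L(X,\mathbf v)\to0$. For uniformly random sensors, in contrast, $\mathcal G_L\to1$ in probability.

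### 6.3 Two operating modes

Let $\mathscr W=\{\mathbf v,\mathbf w\}$ and $\lambda=0$. Suppose that a reflection of $\Omega$ exchanges $|\mathbf v|$ and $|\mathbf w|$. By uniqueness, $f_0$ is invariant under this reflection. Hence the robust density is proportional to $\big(|\mathbf v|^{1/4}+|\mathbf w|^{1/4}\big)^{4/3}$.

## 7 Conclusion and future work

For the system (1) under Assumption 1, both the nominal and the worst-case placement problem have an explicit limit. The flow enters only through its speed. An asymptotically optimal network is obtained by sampling from $\rho_\lambda$, without solving a Riccati equation.

The results are asymptotic. The error terms in our proofs decay only logarithmically, so we make no quantitative claim for small networks. We have not treated two dimensions, finite-rank forcing or moving sensors. Nor have we proved convergence of the linearized sensitivity functional of [10]. It would also be useful to know whether Assumption 1(d) can be removed by a deterministic construction.
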